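# On the Overflow–Outage Tradeoff of Harvest-Independent Demand in Energy Harvesting Wireless Communications

Claude

*Autonomous unpublished manuscript*

**Abstract**—An energy harvesting transmitter that plans its energy demand in advance must accept energy outages in order to keep its battery from overflowing. Akın and Gursoy evaluated this tradeoff for a given demand process. In this paper, it is optimized over all stationary demand processes that are independent of the harvest. The harvests are i.i.d., with variance $\sigma^2>0$ and a finite exponential moment of order $s_0>0$. The stored energy may reach a threshold $B$ with probability at most $e^{-L}$, where $B,L\to\infty$ and $L/B\le\mu_0<s_0$. Every i.i.d. demand, including constant demand, then has outage probability $\Omega(L/B)$. Without a peak limit, the optimum is $\Theta(L/B^2)$, and it is asymptotic to $2\sigma^2L/B^2$ when $L=o(B)$. More generally, a lower bound and a periodic multiscale schedule determine the optimum to within a factor $1+o(1)$ for every peak limit that tends to infinity. Two further results hold without a peak limit. For a battery of finite capacity $B$, the least sum of the outage and overflow probabilities is asymptotic to $2\sigma^2\ln B/B^2$. For a Gaussian channel and $L/\ln B\to\infty$, the least throughput loss needed to meet a small outage target is found with its exact constant.

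**Index Terms**—Energy harvesting, energy overflow, energy outage, lower bounds, queueing theory, large deviation theory, periodic scheduling.

## I. Introduction

An energy harvesting (EH) transmitter can fail in two opposite ways. If it asks for too little energy, its battery overflows. If it asks for too much, the request cannot be met and an energy outage occurs. A transmitter that reads its battery before choosing its demand can avoid outages by never asking for more than is stored. The conflict arises when the demand is planned without reference to the harvest.

Akın and Gursoy [1] studied this setting. They model the demand as a stationary process independent of the harvest, approximate the overflow probability by $e^{-\mu B}$, and compute the resulting outage probability and throughput. Their examples use constant demand. They suggest that non-constant demand is preferable under strict storage constraints, but do not determine how much it can gain. We answer that question for i.i.d. harvests and large thresholds.

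### A. Related Work

Large deviation estimates for storage under a prescribed demand appear in [1] and, for lossy batteries, in [2]. They are used for storage sizing in [3] and, recently, in [4]. Guruacharya and Hossain [5] identify an EH system that has constant consumption with a GI/G/1 queue. Srivastava and Koksal [6] obtain a polynomially small discharge probability with a utility gap of order $(\ln B)^2/B^2$. Their policy reads the battery, so it lies outside the class considered here.

In queueing terms, demands are scheduled interarrival times, harvests are service times, and an outage is an idle period. Equal spacing minimizes the mean delay at an exponential server [7], and essentially equal spacing is asymptotically optimal in appointment scheduling [8], [9]. Those objectives measure amounts of time. The outage probability counts idle periods, and for this objective equal spacing can be far from optimal. We know of no earlier matching bounds for it over all stationary demands.

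Our constructions borrow two ideas. Staying silent to build a reserve is the save-and-transmit scheme of Ozel and Ulukus [10], for which Fong, Tan and Yang [11] proved a rate backoff of $O(\sqrt{\ln n/n})$ at blocklength $n$. Assigning one margin to each binary digit of a time index is the classical dyadic chaining argument [12].

### B. Contributions

Under the assumptions on the harvest, $B$ and $L$ stated in the abstract, we obtain the following results.

1. We prove a non-asymptotic lower bound on the outage probability of every stationary harvest-independent demand.
2. We construct periodic schedules that meet this bound asymptotically whenever the peak limit tends to infinity. At a fixed decay rate $\mu=L/B$ and without a peak limit, the optimal outage probability is $\Theta(1/B)$, whereas that of i.i.d. demand stays bounded away from zero.
3. Without a peak limit, we find the corresponding sharp law for a finite battery whose overflow probability is at most $B^{-a}$, for fixed $a>1$.
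4. Without a peak limit, and for strictly concave sublinear rate functions, we show that the least throughput loss is $\Theta(\sqrt L/B)$. For $L/\ln B\to\infty$, we find the exact asymptotic loss under an additional small outage target.

Section II gives the model. Sections III and IV treat energy storage and throughput. Section V gives a numerical example, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

### A. Energy Harvesting and Storage

The harvests $u(i)\ge0$, $i\in\mathbb Z$, are independent and identically distributed (i.i.d.), with mean $m$ and variance $\sigma^2>0$. We write

$$W_n=\sum_{i=1}^n(u(i)-m),\qquad \Lambda(s)=\ln\mathbb E\big[e^{s(u(1)-m)}\big],$$

and assume that $\Lambda(s_0)<\infty$ for some $s_0>0$.

The demand $p(i)\ge0$ is a stationary process independent of the harvests. As in [1, Sec. III], the battery is infinite, except in Section III-C:

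$$e(i)=[e(i-1)+u(i)-p(i)]^+ .\tag{1}$$

Its steady state [13] is

$$e(t)=\sup_{t'\le t}\sum_{t'<i\le t}(u(i)-p(i)).\tag{2}$$

We call the demand *admissible* if this is almost surely finite. Ergodic demands with mean greater than $m$, as assumed in [1], are admissible.

The *deficit* in frame $i$ is $d(i)=[p(i)-e(i-1)-u(i)]^+$, and the consumed energy is $p_c(i)=p(i)-d(i)$. An *outage* is a frame with $d(i)>0$. The outage probability is $\pi_0=\Pr\{d(0)>0\}$.

### B. Overflow and Peak Constraints

We impose

$$\Pr\{e(0)\ge B\}\le e^{-L},\qquad p(i)\le P,\tag{3}$$

where $P=\infty$ means that there is no peak limit. Let $\pi^\star(B,L,P)$ be the infimum of $\pi_0$ over admissible demands that satisfy (3). Limits are taken with the harvest distribution fixed and

$$B\to\infty,\qquad L\to\infty,\qquad \mu\triangleq L/B\le\mu_0,\tag{4}$$

where $\mu_0<s_0$ is a constant. Fixed $\mu$ corresponds to the target $e^{-\mu B}$ of [1].

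The results are expressed through

$$T(x,L)=\sup_{s>0:\ \Lambda(s)<\infty}\frac{sx-L}{\Lambda(s)}.\tag{5}$$

This is the longest time for which the Chernoff bound keeps the probability of a harvest surplus $x$ below $e^{-L}$. By Lemma 1 in the Appendix, $T(x,L)=\Theta(x^2/L)$ for $x\ge B$, and $T(x,L)\sim x^2/(2\sigma^2L)$ when $L=o(x)$.

## III. Energy Storage Characterization

### A. Lower Bounds on the Outage Probability

Since $\sigma>0$, we can fix $\delta,\rho>0$ such that $\Pr\{u(1)\le m-\delta\}\ge\rho$ and $\Pr\{u(1)\ge m+\delta\}\ge\rho$.

**Proposition 1.** *Every admissible i.i.d. demand that satisfies (3), with any $P\le\infty$, has*

$$\pi_0\ge\frac{\rho}{2}\Big(1-e^{-L/\lceil B/\delta\rceil}\Big).\tag{6}$$

*Under (4), the right side is $\Omega(L/B)$.*

*Proof:* See Appendix B.

The next bound allows arbitrary dependence in time. Let $N_n$ be the number of outages in frames $1,\dots,n$. When $P=\infty$, here and below, we allow only $k=1$ and read $(k-1)P$ as zero.

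**Theorem 1.** *Let an admissible demand satisfy (3). For all integers $n,k\ge1$ and all $y$ with $\Pr\{W_n\ge B+y\}>0$,*

$$\frac{n\pi_0}{k}\ \ge\ \Pr\{N_n\ge k\}\ \ge\ \left(1-\frac{e^{-L}}{\Pr\{W_n\ge B+y\}}\right)\Pr\{W_n\le y-(k-1)P\}.\tag{7}$$

*Proof:* See Appendix C.

### B. The Optimal Outage Probability

A *schedule* is a deterministic periodic demand with mean greater than $m$, shifted by a uniformly random phase. It is stationary and ergodic, so it belongs to the model of [1]. Define

$$\Pi(B,L,P)=\max_{k\ge1}\frac{k}{T\big(B+(k-1)P,\,L\big)}.\tag{8}$$

**Theorem 2.** *Under (4), $\pi^\star\ge(1-o(1))\Pi$ for every peak limit. If $P\to\infty$ or $P=\infty$, then*

$$\pi^\star(B,L,P)=(1+o(1))\,\Pi(B,L,P).$$

*In that case, this value is attained by schedules that also satisfy $\Pr\{p_c(0)=m\}\to1$ and have energy decay rate at least $\mu$, meaning that $\limsup_{x\to\infty}x^{-1}\ln\Pr\{e(0)\ge x\}\le-\mu$.*

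*Proof:* See Appendix D.

The theorem and its proof give three explicit cases.

*1) Fixed decay rate and no peak limit:*

$$\pi^\star\sim\frac1B\,\inf_{s>\mu}\frac{\Lambda(s)}{s-\mu}.\tag{9}$$

*2) $L=o(B)$ and $P\to\infty$:*

$$\pi^\star\sim2\sigma^2L\,\max_{k\ge1}\frac{k}{(B+(k-1)P)^2}.\tag{10}$$

The maximum is attained at $k=1$ exactly when $P\ge(\sqrt2-1)B$. This peak therefore already achieves the unrestricted optimum $2\sigma^2L/B^2$.

*3) $P\to\infty$ and $P=o(B)$:*

$$\pi^\star\sim\frac{\Lambda(\mu)}{\mu P}=\frac{p^\star-m}{P},\tag{11}$$

where $p^\star=m+\Lambda(\mu)/\mu$ is the minimum constant demand of [1].

Each period of the optimal schedule consists of equal blocks followed by a *flush*, which is a short run of large demands. A block starts with silent frames, continues at demand $m$, and ends with a burst. The burst sizes are set by the binary digits of the block index. A shortage that builds up over many blocks is then absorbed by the bursts, and does not cause a long run of small outages.

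**Remark 1.** As in [1], $\pi_0$ counts the frames in which the demand is not met. A planned silent frame is not an outage, and a large deficit counts only once. The schedules concentrate the unmet demand in a few frames whose positions are known in advance. Section IV determines what this costs in throughput.

### C. Finite Battery

Now replace (1) by $e(i)=\min\{[e(i-1)+u(i)-p(i)]^+,B\}$. The steady state is obtained by starting empty in the remote past. The lost energy is $w(i)=[e(i-1)+u(i)-p(i)-B]^+$, and the overflow probability is $\pi_B=\Pr\{w(0)>0\}$.

**Theorem 3.** *Consider all stationary harvest-independent demands, without a peak limit. For fixed $a>1$, as $B\to\infty$,*

$$\inf\{\pi_0:\ \pi_B\le B^{-a}\}\sim\frac{2\sigma^2(a-1)\ln B}{B^2}.$$

*Consequently, $\inf(\pi_0+\pi_B)\sim2\sigma^2\ln B/B^2$.*

*Proof:* See Appendix E.

## IV. Transmission Throughput

We return to (1). A frame that consumes energy $x$ delivers $g(x)\ge0$ bits. We assume that $g$ is nondecreasing, strictly concave and differentiable at $m$, and that $g(x)/x\to0$ as $x\to\infty$. The Gaussian channel rate $N\log_2(1+x/(N\sigma_w^2))$ used in [1] has these properties.

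The average data service rate is $s_{\rm avg}=\mathbb E[g(p_c(0))]$. We call $\Delta=g(m)-s_{\rm avg}$ the *throughput loss*.

**Theorem 4.** *Assume (4), let $P=\infty$, and write $T=T(B,L)$.*

*(a) The infimum of $\Delta$ over admissible demands that satisfy (3) is $\Theta(T^{-1/2})=\Theta(\sqrt L/B)$. Over i.i.d. demands, it is $\Omega(L/B)$.*

*(b) Suppose also that $L/\ln B\to\infty$. Let the outage target $\bar\pi$ satisfy $\liminf\bar\pi T>1$ and $\bar\pi\sqrt T\to0$. Under the additional constraint $\pi_0\le\bar\pi$,*

$$\inf\Delta\ \sim\ g'(m)\,\sigma\sqrt{\frac1T\ln\frac1{\bar\pi^2T}}.\tag{12}$$

*Proof:* See Appendix F.

**Remark 2.** Targets with $\limsup\bar\pi T<1$ are infeasible by Theorem 2. At a fixed decay rate, $T=\Theta(B)$. Coming within any fixed factor greater than one of the least outage probability then costs a throughput loss of $\Theta(\sqrt{\ln B/B})$. Both quantities vanish, whereas for i.i.d. demand neither does.

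## V. Numerical Results

Let the harvests be exponential with mean 1. We take the threshold $B=500$ and the overflow target $10^{-4}$ from [1]. For every admissible i.i.d. demand, the GI/M/1 waiting time formula [14, Ch. X] gives $\Pr\{e(0)\ge B\}=(1-\pi_0)e^{-\pi_0B}$. The target therefore forces $\pi_0>0.018$.

Consider a schedule of period 4000, with 220 silent frames, then demand 1, and demand 500 in the last frame. Apply (20) below with $A=220$ and $Q=279$, and bound each term by (13) with $s=7/107$. The overflow probability is at most

$$e^{-9.365}+\sum_{k\ge2}e^{-9.3k}<10^{-4}.$$

Here $\Lambda(-s)\le s^2/2$, so (17) bounds the expected number of outages per period by

$$1+\sum_{t=1}^{3999}e^{-220^2/(2t)}\le1+\frac{4000}{6.05}\,e^{-6.05}<2.56.$$

Thus $\pi_0<6.4\times10^{-4}$, which is smaller by a factor of more than 28. The schedule is silent in 5.5% of the frames. It has not been optimized, and the expression in (10) equals about $7.4\times10^{-5}$ at these parameters.

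## VI. Conclusion

For i.i.d. harvests with an exponential moment, we have determined asymptotically how far the overflow–outage tradeoff of [1] can be improved within its own class of demands. Without a peak limit, dependence in time lowers the outage probability by a factor of order at least $B$ relative to i.i.d. demand, and a periodic schedule is asymptotically optimal. With a bounded peak, the outage probability remains $\Omega(L/B)$, and we have not determined the optimal constant. Correlated harvests and the effective capacity of these schedules are not treated here.

## Appendix

### A. Preliminaries

Let $v=\mathbb E[u(1)^2]$ and $c_0=\mathbb E[(m-u(1))^+]=\mathbb E[(u(1)-m)^+]>0$. Implied constants may depend on the harvest distribution, $\mu_0$, $g$ and fixed auxiliary parameters.

Doob's inequality gives, for $s>0$,

$$\Pr\Big\{\max_{j\le n}\pm W_j\ge x\Big\}\le e^{-sx+n\Lambda(\pm s)}.\tag{13}$$

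Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\Lambda(-s)\le vs^2/2$. Hence

$$\Pr\{W_j\le-x\}\le e^{-x^2/(2vn)}\qquad(j\le n,\ x\ge0).\tag{14}$$

The Lundberg–Kingman inequality [14] states that

$$\Pr\Big\{\sup_{j\ge0}(W_j-\gamma j)\ge x\Big\}\le e^{-sx}\quad\text{if }s>0\text{ and }\Lambda(s)\le s\gamma.\tag{15}$$

The moderate deviation theorem [15, Thm. 3.7.1] states that

$$\ln\Pr\{\pm W_n\ge x\}\sim-\frac{x^2}{2\sigma^2n}\quad\text{if }x/\sqrt n\to\infty\text{ and }x/n\to0.\tag{16}$$

We also use Cramér's lower bound [15, Thm. 2.2.3]: for an open set $\mathcal O$ and $\alpha\in\mathcal O$,

$$\liminf_{n\to\infty} n^{-1}\ln\Pr\{W_n/n\in\mathcal O\}\ge-\sup_s(s\alpha-\Lambda(s)).$$

**Lemma 1.**

*(a) $T(x,L)=(x^2/L)\,\psi(L/x)$, where $\psi$ is continuous and positive on $[0,s_0)$ and $\psi(0)=1/(2\sigma^2)$.*

*(b) If $n<T(x,L)$, then $-sx+n\Lambda(s)<-L$ for some $s>0$.*

*(c) If $L\to\infty$, $L/x\le\mu_0$ and $n=\lceil T(x,L)\rceil$, then $\Pr\{W_n\ge\lambda x\}\ge e^{-(1+o(1))L}$ for every fixed $\lambda<1$.*

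*Proof.* Put $\phi(r)=\sup_{s>0}(s-r)/\Lambda(s)$ and $\psi(r)=r\phi(r)$, so that $T(x,L)=x\phi(L/x)$. Since $\Lambda(s)/s$ increases, $0<\phi(r)\le r/\Lambda(r)$ on $(0,s_0)$. As a finite supremum of affine functions, $\phi$ is convex and hence continuous there.

As $r\to0$, the choice $s=2r$ gives $\liminf\psi(r)\ge1/(2\sigma^2)$. Conversely, fix $\eta\in(0,1)$ and choose $s_1$ with $\Lambda(s)\ge(1-\eta)\sigma^2s^2/2$ on $(0,s_1]$. Since $r(s-r)\le s^2/4$,

$$\psi(r)\le\max\left\{\frac1{2\sigma^2(1-\eta)},\ \frac{rs_1}{\Lambda(s_1)}\right\}.$$

This proves (a). Part (b) follows from (5).

For (c), pass to a subsequence on which $L/x\to r$. If $r=0$, then $n\sim x^2/(2\sigma^2L)$ and (16) applies. If $r>0$, then $x/n\to\alpha=1/\phi(r)$. The definition of $\phi$ gives $s\alpha-\Lambda(s)\le r\alpha$ for $s>0$, and this also holds for $s\le0$ because $\Lambda\ge0$. Since $nr\alpha\sim L$, Cramér's bound proves the claim. ∎

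By (a), multiplying $x$ and $L$ by factors $1+o(1)$ multiplies $T$ by $1+o(1)$, uniformly for $L/x\le\mu_0$.

For a schedule of period $n$, we number the frames from the start of a period and define the *reserve* $R(t)=\sum_{i=1}^t(m-p(i))$. Put $Q=-R(n)>0$. We extend $R$ and $W$ to negative times through their increments, so that $R(t+n)=R(t)-Q$. By (1), an outage in frame $t$ implies

$$W_t-W_{t'}<-\big(R(t)-R(t')\big)\quad\text{for every }t'<t.\tag{17}$$

For $t'\ge0$, this holds whatever the level $e(0)$.

### B. Proof of Proposition 1

Let $S_n$ be a random walk whose steps are distributed as $X=u(1)-p(1)$. By (2), $e(0)$ is distributed as $\sup_{n\ge0}S_n$. The walk is nondegenerate and its supremum is finite, so it drifts to $-\infty$. Hence $\pi_0=\Pr\{S_n<0\text{ for all }n\ge1\}$.

We claim that $\Pr\{e(0)<\delta\}\le2\pi_0/\rho$. If $\Pr\{p(1)\ge m\}\ge1/2$, then $\Pr\{X\le-\delta\}\ge\rho/2$. Such a step causes an outage whenever $e(0)<\delta$, which gives the claim.

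Otherwise, $\Pr\{X\ge\delta\}\ge\rho/2$. From each weak ascending ladder epoch, there is no further ladder epoch with probability $\pi_0$, and the next ladder height is at least $\delta$ with probability at least $\rho/2$. A supremum below $\delta$ requires the first outcome to occur before the second. This has probability at most $\pi_0/(\pi_0+\rho/2)$, which again gives the claim.

The strong Markov property now yields

$$e^{-L}\ge\Pr\{e(0)\ge B\}\ge\big([1-2\pi_0/\rho]^+\big)^{\lceil B/\delta\rceil},$$

and (6) follows. ∎

### C. Proof of Theorem 1

Put $Y=\sum_{i=1}^n(p(i)-m)-e(0)$ and $D=\sum_{i=1}^nd(i)$. Then

$$e(n)=W_n-Y+D.$$

The variable $Y$ depends only on the demands and on the harvests up to time 0. It is therefore independent of $W_n$.

If $Y\le y$ and $W_n\ge B+y$, then $e(n)\ge B$. Thus $\Pr\{Y\le y\}\le e^{-L}/\Pr\{W_n\ge B+y\}$.

If $Y>y$ and $W_n\le y-(k-1)P$, then $D\ge Y-W_n>(k-1)P$. Each deficit is at most $P$, so $N_n\ge k$. Independence gives the second inequality in (7). The first follows from $\mathbb E[N_n]=n\pi_0$. ∎

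### D. Proof of Theorem 2

Fix a small $\eta>0$.

*1) Lower bound.* Let $k$ depend on $B$ in any way, and put $x=B+(k-1)P$. For a small fixed $\zeta>0$, apply Theorem 1 with

$$y=(k-1)P+\zeta x,\qquad n=\big\lceil T\big((1+2\zeta)x,(1-\zeta)L\big)\big\rceil .$$

Lemma 1(c) gives $\Pr\{W_n\ge B+y\}\ge e^{-(1-\zeta+o(1))L}$. Chebyshev's inequality gives $\Pr\{W_n>\zeta x\}=O(1/L)$. The right side of (7) therefore tends to 1. If $\zeta$ is small enough, Lemma 1(a) gives $n\le(1+\eta)T(x,L)$ for large $B$. Hence, uniformly over the demands,

$$\Pr\big\{N_{\lceil(1+\eta)T(x,L)\rceil}\ge k\big\}\to1.\tag{18}$$

Taking the maximizing $k$ in (8) and letting $\eta\to0$ proves $\pi^\star\ge(1-o(1))\Pi$.

*2) The schedule.*

**Lemma 2.** *Let $n,P,\omega\to\infty$, with $\omega\le\ln n$ and $P=\infty$ allowed. There is a number $A=O(\sqrt{n\omega})$, determined by $n$, $\omega$ and the harvest distribution, with the following property. For every $Q>0$ with $Q/P=o(n)$, there is a schedule with demands in $[0,P]$, period $n'\sim n$ and $R(n')=-Q$, such that:*

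*(i) it ends with a flush of $\ell\le\max\{1,\lceil(Q+A)/(P-m)\rceil\}$ frames;*

*(ii) $0\le R(t)\le A$ for $0\le t\le n'-\ell$, and $-Q\le R(t)\le A$ during the flush;*

*(iii) all but $o(n)$ of the demands in a period equal $m$;*

*(iv) the expected number of outages before the flush is $o(1+\sqrt n/P)$, whatever the level $e(0)$.*

*Proof.* Set

$$J=\lceil2\log_2\ln n\rceil,\qquad\tau=\lfloor n/2^J\rfloor,\qquad h=m\lceil\sqrt n\rceil,$$

$$a_j=\sqrt{2v\,2^j\tau\,(\omega+J-j)}\quad(0\le j<J),\qquad A=h+\sum_{j<J}a_j.$$

Then $A\le h+\sqrt{2vn}\sum_{l\ge1}2^{-l/2}\sqrt{\omega+l}=O(\sqrt{n\omega})$. Also $a_0^2=O(n/\ln n)$, so $a_0\le h$ for large $n$.

For an integer $0\le b<2^J$ with binary expansion $b=\sum_jb_j2^j$, put $r_b=\sum_jb_ja_j$. If the lowest nonzero digit of $b$ is in position $j$, then

$$r_b-r_{b-1}=a_j-\sum_{i<j}a_i\le a_0.$$

The inequality follows by induction from $a_{j+1}\le2a_j$. Therefore $\xi_b\triangleq r_{b-1}+h-r_b$ lies in $[0,A]$.

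The period starts with blocks $b=1,\dots,2^J-1$, each of $\tau$ frames. Block $b$ has three parts:

- The first $\lceil\sqrt n\rceil$ frames are *silent*, with demand 0.
- The last $\ell_b=\max\{1,\lceil\xi_b/(P-m)\rceil\}$ frames form a *burst*, with demand $m+\xi_b/\ell_b$.
- The frames in between are *regular*, with demand $m$.

These parts fit, because $\sqrt n+A=o(\tau)$. By construction, $R(b\tau)=r_b$. After the last block, the flush spreads the excess $Q+r_{2^J-1}$ evenly over as few frames as the peak limit allows. Since $\ell=o(n)$, we obtain $n'\sim n$ and (i)–(iii).

It remains to count outages. A silent frame is never an outage. For a regular frame $t$ of block $b$, apply (17) with $t'=(b-1)\tau$. Then $R(t)-R(t')=h$, so (14) bounds the outage probability by

$$e^{-h^2/(2v\tau)}\le e^{-m^2(\ln n)^2/(2v)}.$$

The regular frames thus contribute $o(1)$ in total.

For a burst frame $t$ of block $b$, let $j$ be the position of the lowest nonzero digit of $b$, and take $t'=(b-2^j)\tau$. Then $t-t'\le2^j\tau$ and

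$$R(t)-R(t')\ge r_b-r_{b-2^j}=a_j.$$

By (14) and (17), the outage probability is at most $e^{-\omega-(J-j)}$. Exactly $2^{J-j-1}$ blocks have this value of $j$. The bursts therefore contribute at most

$$\Big(1+\frac A{P-m}\Big)e^{-\omega}\sum_{l\ge1}2^{l-1}e^{-l}=o\Big(1+\frac{\sqrt n}P\Big).\qquad∎$$

*3) Overflow bounds.* Under (ii), the periodic function $R(t)+tQ/n'$ lies in $[-Q,A+Q]$. Thus (2) and (15) give

$$\Pr\{e(t)\ge x\}\le e^{-s(x-2Q-A)}\quad\text{whenever }\Lambda(s)/s\le Q/n'.\tag{19}$$

A flush of a single frame allows a sharper bound.

**Lemma 3.** *Assume (4), and let $P<\infty$ with $\liminf P/B>0$. Suppose that a schedule of period $n'$ has $\limsup n'\Pi<1$, $Q\sim P$, and $0\le R(t)\le A=o(B)$ for $0\le t<n'$. Then, for large $B$, $\Pr\{e(t)\ge B\}\le e^{-L}$ for all $t$.*

*Proof.* Take $0\le t<n'$. If $t'\le t$ and $-(k-1)n'\le t'<-(k-2)n'$, then $t-t'<kn'$ and $R(t)-R(t')\le A-(k-1)Q$. The supremum in (2) is attained almost surely, so

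$$\Pr\{e(t)\ge B\}\le\sum_{k\ge1}\Pr\Big\{\max_{j\le kn'}W_j\ge x_k\Big\},\qquad x_k=B-A+(k-1)Q.\tag{20}$$

Uniformly in $k$, we have $x_k\sim B+(k-1)P$. By (8) and Lemma 1(a), $kn'<T(x_k,L+\sqrt L)$ for all $k$ once $B$ is large. By Lemma 1(b) and (13), each term of (20) is then at most $e^{-L-\sqrt L}$.

Moreover, $x_k=\Omega(kB)$ and $n'=O(B^2/L)$. Taking $s$ in (13) to be a small constant multiple of $L/B$ bounds the $k$th term by $e^{-ckL}$, for a constant $c>0$. Use the first bound for $k\le2/c$ and the second for larger $k$. The sum is $o(e^{-L})$. ∎

*4) Choice of parameters.* For $P\ge B^2$ and large $B$, the maximum in (8) is at $k=1$. We may therefore assume that $P\le B^2$.

We first show that

$$\Pi\ge\frac{\Lambda(\mu)}{\mu P}.\tag{21}$$

Put $\gamma=L/(\mu\Lambda'(\mu)-\Lambda(\mu))>0$ and $y=\gamma\Lambda(\mu)/\mu$. Then $B+y=\gamma\Lambda'(\mu)$, and convexity gives

$$s(B+y)-L=\gamma\big(\Lambda(\mu)+(s-\mu)\Lambda'(\mu)\big)\le\gamma\Lambda(s).$$

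Hence $T(B+y,L)\le\gamma$. Since $T$ increases in its first argument, taking $k=\lceil y/P\rceil$ in (8) proves (21).

By passing to subsequences, it is enough to treat two cases.

*Case I: $\liminf P/B>0$.* Take $n=\lfloor(1-\eta)/\Pi\rfloor=\Theta(B^2/L)$. Let $\omega\to\infty$ so slowly that $A=o(B)$, and apply Lemma 2 with $Q=P-m-A$. The flush is a single frame, so Lemma 3 gives the overflow constraint. By (iv),

$$\pi_0\le\frac{1+o(1)}{n'}=\frac{1+o(1)}{1-\eta}\,\Pi.$$

By (21), $Q/n'\ge\Lambda(\mu)/\mu$ for large $B$. Hence (19) gives a decay rate of at least $\mu$.

*Case II: $P/B\to0$.* Take

$$Q=\sqrt{B\max\{P,1/\mu\}},\qquad n=\big\lfloor(1-\eta)\mu Q/\Lambda(\mu)\big\rfloor=\Theta(Q/\mu).$$

Then $Q=o(B)$, $P=o(Q)$, $\sqrt n=o(Q)$ and $Q/P=o(n)$. Let $\omega\to\infty$ so slowly that $A=o(Q)$, and apply Lemma 2.

The number $s=L/(B-2Q-A)$ satisfies $\mu\le s=(1+o(1))\mu$. Since $\Lambda(s)/s^2$ is continuous and positive on $[0,s_0)$, we have $\Lambda(s)/s\le Q/n'$ for large $B$. Thus (19) gives both the overflow constraint and the decay rate. By (i) and (iv), the expected number of outages per period is at most $(1+o(1))Q/P$. Therefore

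$$\pi_0\le\frac{1+o(1)}{1-\eta}\,\frac{\Lambda(\mu)}{\mu P}\le\frac{1+o(1)}{1-\eta}\,\Pi.$$

In both cases $\pi_0\to0$, so (iii) gives $\Pr\{p_c(0)=m\}\to1$. Letting $\eta\to0$ slowly proves the theorem. Equations (9) and (10) follow from (5) and Lemma 1(a). Equation (11) follows from Case II, the lower bound and (21). ∎

### E. Proof of Theorem 3

Put $L=(a-1)\ln B$ and fix a small $\eta>0$.

*1) Lower bound.* Suppose that $\pi_B\le B^{-a}$. Since $w(0)\le u(0)$,

$$\mathbb E[w(0)]\le\pi_B(\ln B)^2+\mathbb E\big[u(0)\mathbf 1\{u(0)>(\ln B)^2\}\big]\le B^{-a+o(1)}.$$

Take $n=\lceil T((1+3\eta)B,(1-\eta)L)\rceil=o(B^2)$. With $Y$ and $D$ as in Appendix C, $Y$ is again independent of $W_n$, and

$$0\le e(n)=W_n-Y+D-\sum_{i=1}^nw(i)\le B.$$

If $Y\le\eta B$ and $W_n\ge(1+2\eta)B$, then $\sum_{i=1}^nw(i)\ge\eta B$. Taking expectations and using Lemma 1(c), we obtain

$$\Pr\{Y\le\eta B\}\;e^{-(1-\eta+o(1))L}\;\eta B\le nB^{-a+o(1)}\le B^{1+o(1)}e^{-L}.$$

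Thus $\Pr\{Y\le\eta B\}\to0$. Chebyshev's inequality gives $\Pr\{W_n>\eta B\}\to0$. Since $D\ge Y-W_n$, the $n$ frames contain an outage with probability tending to 1. Hence $\pi_0\ge(1-o(1))/n$, and $\eta\to0$ gives the lower bound.

*2) Construction.* Apply Lemma 2 with $P=\infty$, $Q=B^2$, $n=\lfloor(1-\eta)T(B,L)\rfloor$ and $\omega=\ln L$. Then $A=o(B)$, and the bursts and the flush are single frames. A period has $B^{2-o(1)}$ frames, of which at most $B^{1+o(1)}$ are not regular.

We may disregard events whose probability is smaller than every power of $B$. There are two such events to exclude.

The first is that a flush fails to empty the battery, which requires a harvest above $B^2-B$. We may thus assume that $e(0)=0$ and that the flush does not overflow.

The second is an outage in a regular frame $t$. Let $t'$ be the last overflow before $t$ in the same block, or the start of the block if there is none. In the first case $W_t-W_{t'}<-B\le-h$, and in the second case $W_t-W_{t'}<-h$. By (14) and a union bound over $(t',t)$, the probability is at most $n^2e^{-m^2(\ln n)^2/(2v)}$.

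Let $\mathcal E$ be the event that the period contains an overflow. Consider the first overflow and the last earlier time at which the battery was empty. Since $0\le R\le A$ before the flush, $\mathcal E$ requires $\max_{t\le n'}M_t\ge B-A$, where

$$M_t=\max_{0\le t'\le t}(W_t-W_{t'}).$$

The process $M_t$ is a submartingale, and $M_{n'}$ is distributed as $\max_{j\le n'}W_j$. Doob's $L^2$ inequality, applied to $e^{sW_j/2}$, gives $\mathbb E[e^{sM_{n'}}]\le4e^{n'\Lambda(s)}$. For large $B$, we have $n'<T(B-A,(1+\eta)L)$. Doob's maximal inequality and Lemma 1(b) then give

$$\Pr\{\mathcal E\}\le4e^{-(1+\eta)L}.$$

Outside $\mathcal E$, the finite and infinite batteries agree. By (iv), the expected number of outages per period is at most $1+o(1)+2^J\Pr\{\mathcal E\}=1+o(1)$. Hence $\pi_0\le(1+o(1))/n$.

To count overflows, condition on the history up to the first one. The remaining regular frames form at most $2^J$ runs, each of length at most $\tau$. In a run without outages, every overflow is a strict record high of $W$, measured from the start of the run. After each record, the running maximum grows in the next step by $c_0$ in expectation. The expected number of records in a run is therefore at most

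$$c_0^{-1}\,\mathbb E\Big[\max_{0\le j\le\tau+1}W_j\Big]=O(\sqrt\tau).$$

Even if every non-regular frame overflows, the conditional expected number of overflows is at most $B^{1+o(1)}$. Thus, for large $B$,

$$\pi_B\le B^{-1+o(1)}e^{-(1+\eta)L}\le B^{-a}.$$

Letting $\eta\to0$ proves the first assertion.

*3) The sum.* The case $a=2$ gives the upper bound. Conversely, if $\pi_0+\pi_B=O(\ln B/B^2)$, then eventually $\pi_B\le B^{-a}$ for every fixed $a<2$. Letting $a\uparrow2$ gives the lower bound. ∎

### F. Proof of Theorem 4

We first note that $\mathbb E[p_c(1)]=m$. Indeed, $\min\{e(1),x\}-\min\{e(0),x\}$ has mean zero. As $x\to\infty$, its positive and negative parts increase to those of $e(1)-e(0)=u(1)-p_c(1)$, whose positive part is integrable. It follows that

$$\Delta=\mathbb E[G(p_c(0))],\qquad G(x)=g(m)+g'(m)(x-m)-g(x)\ge0.$$

Fix a small $\eta>0$, and define $z>0$ by $e^{-z^2/2}=\bar\pi\sqrt T$.

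*1) Lower bound in (b).* This step uses only (4), $\bar\pi\sqrt T\to0$ and $\bar\pi\ge1/(2T)$. These conditions give $z\to\infty$ and $z^2=O(\ln T)$.

Choose a constant $\kappa$ such that $G(x)\ge(1-\eta)g'(m)x$ for $x\ge\kappa$. Split the frames according to the size of the demand:

$$V(i)=p_c(i)\mathbf 1\{p(i)\ge\kappa\},\quad \tilde p(i)=p(i)\mathbf 1\{p(i)<\kappa\},\quad \tilde d(i)=d(i)\mathbf 1\{p(i)<\kappa\}.$$

Then $\mathbb E[\tilde d(0)]\le\kappa\bar\pi$. A frame with $p(i)\ge\kappa>p_c(i)$ is an outage, so

$$\Delta\ge(1-\eta)g'(m)\big(\mathbb E[V(0)]-\kappa\bar\pi\big).\tag{22}$$

The process $Z(t)=e(0)+\sum_{i=1}^t(m-\tilde p(i))$ is independent of $u(1),u(2),\dots$, and

$$e(t)+\sum_{i=1}^tV(i)=Z(t)+W_t+\sum_{i=1}^t\tilde d(i).\tag{23}$$

Let $t_0=\lceil\eta T\rceil$ and $t_1=t_0+\lceil(1+\eta)T\rceil$. Let $\mathcal H$ be the event that $Z(t)<(1-\eta)\sigma z\sqrt t$ for some $t\in[t_0,t_1]$. We show that $\mathcal H$ is unlikely.

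Condition on $Z$ and, on $\mathcal H$, take the first such $t$. By (16), the event $W_t\le-(1-\eta/2)\sigma z\sqrt t$ has probability at least $e^{-z^2/2}$ for large $B$, uniformly in $t\in[t_0,t_1]$. On this event, (23) gives $\sum_{i=1}^{t_1}\tilde d(i)\ge\frac\eta2\sigma z\sqrt{t_0}$. Taking expectations,

$$\Pr\{\mathcal H\}\;e^{-z^2/2}\;\frac\eta2\sigma z\sqrt{t_0}\le t_1\kappa\bar\pi.$$

Hence $\Pr\{\mathcal H\}=O(1/z)\to0$.

Let $\nu$ be the first outage after $t_0$. By (18) with $k=1$, we have $\nu\le t_1$ with probability tending to 1. By Kolmogorov's inequality, $\max_{t\le t_1}|W_t|\le\eta\sigma z\sqrt{t_0}$ with probability tending to 1. Since $e(\nu)=0$, (23) shows that, with probability tending to 1,

$$\frac1\nu\sum_{i=1}^\nu V(i)\ge\frac{Z(\nu)+W_\nu}{\nu}\ge\frac{(1-2\eta)\sigma z}{\sqrt{t_1}}\triangleq\beta.$$

For a nonnegative stationary sequence, Wiener's maximal ergodic inequality [16, Ch. 6] states that

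$$\Pr\Big\{\sup_{t\ge1}\frac1t\sum_{i=1}^tV(i)\ge\beta\Big\}\le\frac{\mathbb E[V(0)]}\beta.$$

Therefore $\mathbb E[V(0)]\ge(1-o(1))\beta$. Substitute this into (22), use $\bar\pi=o(T^{-1/2})$, and let $\eta\to0$. We obtain

$$\Delta\ge(1-o(1))\,g'(m)\,\sigma z/\sqrt T.\tag{24}$$

*2) Construction for (b).* Let $n=\lfloor(1-\eta)T\rfloor$, with $\eta$ so small that $\liminf\bar\pi n>1$. Put

$$h=(1+\eta)\sigma z\sqrt T,\qquad\epsilon=T^{-1/4},\qquad n_0=\lceil T^{1/3}\rceil,\qquad n_1=\lceil h/\epsilon\rceil=o(T).$$

Use $n_0$ silent frames, then $n_1$ frames with demand $m-\epsilon$, and then regular frames with demand $m$ up to frame $n-1$. Frame $n$ is a flush with $Q=B^2$. The reserve is $O(z\sqrt T)=o(B)$, because $z^2=O(\ln B)=o(L)$. Lemma 3, with $P=B^2$ and $\Pi=1/T$, gives the overflow constraint.

In the second phase, $R(t)\ge mn_0$ and $R(t)\ge\epsilon t$. By (14) and (17) with $t'=0$, each frame of this phase is an outage with probability at most $e^{-mn_0\epsilon/(2v)}$. The phase contributes $o(1)$ expected outages.

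In the regular phase, $R(t)\ge h$. Put $M=\max_{0\le t\le n}(-W_t)$. At the last regular outage $t$, if there is one,

$$0=e(t)=e(0)+W_t+R(t)+\sum_{i=1}^td(i).$$

The total deficit of the regular frames is therefore at most $(M-h)^+$. A regular frame that follows an outage has expected deficit $c_0$. Treating the last regular frame separately, we bound the expected number of regular outages by

$$\Pr\{M\ge h\}+c_0^{-1}\,\mathbb E[(M-h)^+].\tag{25}$$

Apply (13) with $s=h/(\sigma^2T)\to0$ and integrate the tail. Then (25) is at most

$$\Big(1+\frac1{c_0s}\Big)e^{-(1-o(1))(1+\eta)^2z^2/2}=o\big(\sqrt Te^{-z^2/2}\big)=o(\bar\pi T).$$

Thus $\pi_0\le(1+o(\bar\pi T))/n\le\bar\pi$ for large $B$. Since $g\ge0$,

$$n\Delta\le g(m)(n_0+1+n\pi_0)+n_1\big(g(m)-g(m-\epsilon)\big)=(1+o(1))\,g'(m)h.$$

Letting $\eta\to0$ matches (24) and proves (12).

*3) Proof of (a).* Use the same schedule with $n=\lfloor T/2\rfloor$ and $h=n_0=n_1=0$. Lemma 3 applies with $A=0$, and (25) is $O(\sqrt T)$. Hence $\Delta=O(T^{-1/2})$.

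For the lower bound, note that the battery is empty after an outage. The next frame then consumes at most $m-\delta$ with probability at least $\rho$. Since $G$ decreases on $[0,m]$,

$$\Delta\ge\rho\,G(m-\delta)\,\pi_0,\tag{26}$$

and $G(m-\delta)>0$ by strict concavity. Together with Proposition 1, this proves the statement for i.i.d. demand.

Finally, suppose that $\Delta\sqrt T\to0$ along some sequence of admissible demands satisfying (3). Then $\pi_0\sqrt T\to0$ by (26), and $\pi_0\ge1/(2T)$ eventually by Theorem 2. Applying (24) with $\bar\pi=\pi_0$ gives $\Delta\sqrt T\to\infty$, a contradiction. Hence $\inf\Delta=\Omega(T^{-1/2})$. ∎
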